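# Sharp Thresholds for the Convergence of $q$-Gaussian Smoothed Hessians

Claude

*Autonomous unpublished manuscript*

**Keywords:** smoothed functional algorithms, $q$-Gaussian kernels, Hessian estimate, almost everywhere convergence, spherical means.

**Abstract.** Newton based smoothed functional (SF) algorithms replace the Hessian of the objective by the Hessian of its convolution with a kernel of width $\beta$. For $q$-Gaussian kernels, Ghoshdastidar, Dukkipati and Bhatnagar justified this by a Taylor expansion, which required $q>0$ and left out the uniform kernel $q=-\infty$. We determine when a second-order Taylor expansion of a continuously differentiable objective on $\mathbb R^N$, $N\ge2$, forces the smoothed Hessian to converge. Convergence at every point of expansion holds exactly for $q\ge0$. Convergence at almost every such point depends on the dimension and on how $\beta$ is decreased. For polynomial schedules it holds exactly for $q>-1/3$ when $N=2$, for $q>-2$ when $N=3$, and for all $q$ when $N\ge4$. For geometric schedules it holds exactly for $q\ge-1$ when $N=2$, and for all $q$ when $N\ge3$. The positive results use local smoothing estimates for the wave equation. The main contribution is a matching construction of almost everywhere divergence, which includes the critical values of $q$.

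## 1 Introduction

In simulation optimization, the derivatives of an objective $J$ have to be estimated from its values. The finite difference scheme of Kiefer and Wolfowitz [9] needs a number of simulations that grows with the dimension. Randomly perturbed schemes avoid this, and among them the smoothed functional (SF) method [8] estimates the derivatives of a local average of $J$. Newton versions were developed by Spall [18] for simultaneous perturbations and by Bhatnagar [1] for Gaussian smoothing.

Ghoshdastidar, Dukkipati and Bhatnagar [6] extended the Newton SF method to the $q$-Gaussian kernels. These range from heavy-tailed densities, through the Gaussian, to the uniform density on a ball. To show that the smoothed Hessian approaches the true one, they insert the Taylor expansion of $J$ into their estimator. The resulting integrals exist only for $q>0$, and their concluding section singles out uniform smoothing as a case where convergence breaks down.

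If $J$ is twice continuously differentiable, nothing breaks down, since both derivatives can be moved onto $J$. However, an argument that uses only function values needs only an expansion at the point in question. This suggests the question studied here.

> For which $q$ does the smoothed Hessian converge at the points where $J$ has a second-order Taylor expansion?

Later work on related estimators assumes enough regularity for the question not to arise. Prashanth et al. [15] estimate Hessians with uniform perturbations under bounds on higher derivatives. Sklaviadis et al. [17] prove second-order identities for compactly supported $q$-Gaussians and $C^2$ functions. Palaisti [14] considers limits of mollified Hessians when the gradient is Lipschitz.

We answer the question in every dimension $N\ge2$ (Theorem 9). The restriction in [6] is essentially necessary for convergence at every point. For convergence at almost every point, new thresholds appear at $q=-1/3$, $-1$ and $-2$. In particular, uniform smoothing with $\beta_n=n^{-c}$ converges almost everywhere for every continuously differentiable objective if and only if $N\ge4$.

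The closest earlier work lies in harmonic analysis. For $q<0$, the smoothed Hessian behaves like a spherical mean of negative order $\alpha$, in the sense of Stein [20]. Bounds in $L^p$ for the associated maximal operators follow from local smoothing estimates [12, 11, 10]; see also [22]. Our positive results combine that method with the decomposition of Calderón and Zygmund [3].

In the other direction, Liu, Shen, Song and Yan [10] showed that an $L^p$ bound with $p\ge2$ requires
$$\alpha\ge\max\Big\{\frac1p-\frac{N-1}2,\ -\frac{N-1}p\Big\}.$$
The least value of the right side is $-(N-1)^2/(2N)$. Their examples are large only on small sets and do not decide the case of equality. Our problem requires bounded functions whose maximal function is large on a set of fixed measure. We construct them, at and below the critical order, in the two dimensions where that order corresponds to a $q$-Gaussian (Proposition 8). To our knowledge, this construction and the resulting classification are new.

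Section 2 introduces the smoothed Hessian and Section 3 formulates the problem. Section 4 states the results, Section 5 discusses special cases, and Section 6 concludes. All proofs are in Appendix A.

## 2 The Hessian of a $q$-Gaussian SF

Throughout, $N\ge2$. We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $|E|$ for Lebesgue measure. The constant $C$ may change from line to line.

### 2.1 $q$-Gaussian smoothed functionals

For $q<1+2/N$, the standard $q$-Gaussian density is
$$G_q(\eta)\propto\Big(1-\frac{1-q}{N+2-Nq}\,|\eta|^2\Big)_+^{1/(1-q)},$$
with the Gaussian as the case $q=1$. The smoothed functional is
$$S_{q,\beta}J(\theta)=\int J(\theta-\beta\eta)\,G_q(\eta)\,d\eta .$$
For $q<1$ put $s=1/(1-q)$. Then $G_q$ is supported on the ball of radius $\sqrt{N+2s}$. We include the limit $q=-\infty$, $s=0$, which is the uniform density on that ball. Accordingly, $z_+^0$ means the indicator of $z>0$.

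### 2.2 The smoothed Hessian

For $q\ge0$, the distribution $\nabla^2G_q$ is a matrix-valued measure with $\int(1+|\eta|^2)\,|\nabla^2G_q|(d\eta)<\infty$. For bounded continuous $J$,
$$\nabla^2S_{q,\beta}J(\theta)=\beta^{-2}\int J(\theta-\beta\eta)\,\nabla^2G_q(d\eta).\tag{1}$$
For $q>0$ this is the mean of the two-simulation estimator of [6]. At $q=0$ the measure has an additional part on the boundary sphere.

For $q<0$, that is, $0\le s<1$, we rescale to the unit ball. Let $K(y)=c_s(1-|y|^2)_+^s$ have integral one, let $K_t(y)=t^{-N}K(y/t)$, and put
$$\mathcal H_tf=\nabla^2(f*K_t),\qquad \mathcal L_tf=\operatorname{tr}\mathcal H_tf .$$
Thus $\nabla^2S_{q,\beta}J=\mathcal H_tJ$ with $t=\beta\sqrt{N+2s}$.

Since $\nabla K$ is a finite measure, for $f\in C^1$ we have $\mathcal H_tf(x)=t^{-1}\int\nabla f(x-ty)\,\nabla K(dy)^T$. This is continuous in $(x,t)$, and
$$|\mathcal H_tf(x)|\le Ct^{-1}\sup_{|y-x|\le t}|\nabla f(y)|.\tag{2}$$
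If $f_h(y)=h^2f(y/h)$, then $\mathcal H_{ht}f_h(hx)=\mathcal H_tf(x)$.

Set
$$\kappa=s+\frac{N-3}{2}.$$
The Fourier transform $\widehat K(\xi)$ is a multiple of $|\xi|^{-\nu}\mathcal J_\nu(|\xi|)$, where $\mathcal J_\nu$ is the Bessel function of order $\nu=N/2+s$. Its classical asymptotic expansion gives, for $r=|\xi|\ge1$,
$$\widehat K(\xi)=\sum_{\pm}\sum_{k=0}^{N+1}c_k^\pm\, r^{-\kappa-2-k}e^{\pm ir}+R(r).\tag{3}$$
Here $R$ and all its derivatives are $O(r^{-\kappa-N-4})$. The two terms with $k=0$ add up to a nonzero multiple of $r^{-\kappa-2}\cos(r-\varphi)$, for a constant $\varphi$.

## 3 Problem framework

**Assumption 1.** The objective $J:\mathbb R^N\to\mathbb R$ is bounded and continuously differentiable.

Under this assumption $S_{q,\beta}J$ is $C^2$ for every $q$. Boundedness matters only for kernels with unbounded support.

**Definition 1 (Taylor point).** A point $\theta$ is a *Taylor point* of $J$ if there is a symmetric matrix $D^2J(\theta)$ such that
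$$J(\theta+y)=J(\theta)+\nabla J(\theta)^Ty+\tfrac12y^TD^2J(\theta)\,y+o(|y|^2)\qquad(y\to0).$$

The matrix is a limit of second differences. It follows that the Taylor points form a Borel set, on which $D^2J$ is a Borel function.

**Definition 2 (Schedule).** A *schedule* is a sequence $\beta_n\downarrow0$. It is *sparse* if the number of its terms in $[b,2b]$ is bounded independently of $b>0$. It is *slow* if $\beta_{n+1}/\beta_n\to1$.

Geometric schedules are sparse. The polynomial schedules $\beta_n=n^{-c}$ used in stochastic approximation are slow.

**Definition 3 (Consistency).** The kernel $G_q$ is *consistent everywhere* along a schedule if, for every $J$ satisfying Assumption 1,
$$\nabla^2S_{q,\beta_n}J(\theta)\to D^2J(\theta)\tag{4}$$
at every Taylor point. It is *consistent almost everywhere* if, for every such $J$, (4) holds at almost every Taylor point.

## 4 Convergence of the smoothed Hessian

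We begin with convergence at a given point.

**Proposition 1.** *Let $J$ satisfy Assumption 1 and let $\theta$ be a Taylor point. Then $\nabla^2S_{q,\beta}J(\theta)\to D^2J(\theta)$ as $\beta\to0$ in each of the following cases:*

1. *$q\ge0$;*
2. *$q<0$, and $J+c|\cdot|^2$ is convex near $\theta$ for some $c$.*

*On the other hand, if $q<0$, then $G_q$ is not consistent everywhere along any schedule.*

The second case covers convex objectives and objectives with a Lipschitz gradient.

From here until Theorem 9 we take $0\le s<1$. Almost everywhere convergence reduces to a norm estimate on each dyadic range of radii.

**Lemma 2.** *Let $\mathcal T\subset(0,1]$ and $1\le p<\infty$. Suppose that, for all $j\ge1$ and $f\in C_c^1$,*
$$\Big\|\sup_{t\in\mathcal T\cap[2^{-j},2^{1-j}]}|\mathcal H_tf|\Big\|_p\le C4^j\|f\|_p.\tag{5}$$
*Then, for every $J\in C^1$, $\mathcal H_tJ\to D^2J$ at almost every Taylor point as $t\to0$ in $\mathcal T$.*

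To verify (5), we recall some estimates for the wave equation. Say that $\mathrm{LS}(p,a)$ holds if
$$\|e^{it\sqrt{-\Delta}}f\|_{L^p(\mathbb R^N\times[1,2])}\le C\lambda^a\|f\|_p$$
for all $\lambda\ge1$ and all Schwartz functions $f$ with $\widehat f$ supported in $\lambda/2\le|\xi|\le2\lambda$.

**Theorem 3 (known).** *$\mathrm{LS}(p,a)$ holds in the following cases:*

1. *any $N$, $p=2$, $a=0$ (Plancherel's theorem);*
2. *$N=2$, $p=4$, any $a>0$ (Guth, Wang and Zhang [7]);*
3. *$N=3$, $p=3$, any $a>0$ (OpenAI [13]);*
4. *$N=4$, $p=13/5$, any $a>1/13$ (Gao, Liu, Miao and Xi [5, Theorem 1.2]).*

**Lemma 4.** *Let $f\in C_c^1$.*

1. *If $\kappa\ge0$, then $\|\mathcal H_tf\|_2\le Ct^{-2}\|f\|_2$.*
2. *If $\mathrm{LS}(p,a)$ holds with $a\ge0$ and $\kappa>a+1/p$, then $\big\|\sup_{1\le t\le2}|\mathcal H_tf|\big\|_p\le C\|f\|_p$.*

We now turn to divergence. We need functions with small support whose smoothed Hessian is large on a much bigger set. For a compact set $I$ of radii, consider the following property.

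> $\mathrm D(I)$: For every $A\ge1$ there is $\delta\in(0,\frac14]$ such that, for every $\Lambda>0$, some real $f\in C_c^\infty(B_\delta)$ satisfies
> $$|f|\le1,\qquad \big|\{x:\max_{t\in I}|\mathcal L_tf(x)|\ge\Lambda\}\big|\ge A\delta^N.$$

A *modulus* will mean an increasing concave function $\omega$ with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0$.

**Lemma 5.** *Let $(t_n)$ be a schedule and $\omega$ a modulus. Suppose that $\mathrm D(\{1\})$ holds, or that $\mathrm D([\frac12,3])$ holds and the schedule is slow. Then there is $J$ satisfying Assumption 1 and $|\nabla J(x)-\nabla J(y)|\le\omega(|x-y|)$ such that almost every $\theta\in\mathbb R^N$ is a Taylor point with*
$$\limsup_{n\to\infty}|\mathcal L_{t_n}J(\theta)|=\infty.$$

**Lemma 6.** *If $\kappa<0$, then $\mathrm D(\{1\})$ holds.*

The construction for slow schedules uses the spherical maximal theorem in the following form.

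**Theorem 7 (Stein [20] for $N\ge3$; Bourgain [2] for $N=2$).** *Let $\mathcal A_tf(x)$ be the mean of $f$ over the sphere of radius $t$ about $x$. Then $\|\sup_{t>0}|\mathcal A_tf|\|_3\le C\|f\|_3$ for continuous compactly supported $f$.*

Put
$$s_N=1-\frac{(N-1)^2}{2N},\qquad \Omega=\{x:1<|x|<2\}.$$
Thus $s_2=3/4$ and $s_3=1/3$, while $s_N<0$ for $N\ge4$.

**Proposition 8.** *Let $N\in\{2,3\}$ and $0\le s\le s_N$. For every $\delta\in(0,\frac14]$ and $\Lambda>0$, there is a real $f\in C_c^\infty(B_\delta)$ with $|f|\le1$ and*
$$\big|\{x\in\Omega:\max_{1/2\le t\le3}\mathcal L_tf(x)\ge\Lambda\}\big|\ge\tfrac12|\Omega|.$$
*In particular, $\mathrm D([\frac12,3])$ holds.*

These results combine to give the main theorem.

**Theorem 9.** *Let $N\ge2$ and $-\infty\le q<1+2/N$.*

1. *Along any given schedule, $G_q$ is consistent everywhere if and only if $q\ge0$.*
2. *Along any given sparse schedule, $G_q$ is consistent almost everywhere if and only if $N\ge3$ or $q\ge-1$.*
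3. *Along any given slow schedule, $G_q$ is consistent almost everywhere if and only if*
$$N=2\ \text{and}\ q>-\tfrac13,\qquad\text{or}\qquad N=3\ \text{and}\ q>-2,\qquad\text{or}\qquad N\ge4.$$
*In these cases, convergence holds at almost every Taylor point as $\beta\to0$ through all positive values.*

*Whenever consistency fails in part 2 or 3, there is $J$ satisfying Assumption 1 such that almost every $\theta$ is a Taylor point at which $\nabla^2S_{q,\beta_n}J(\theta)$ is unbounded. For any modulus $\omega$, one can also require $|\nabla J(x)-\nabla J(y)|\le\omega(|x-y|)$.*

By Proposition 1, the last condition cannot be strengthened to Lipschitz continuity.

Reference [13] is a recent preprint. It is needed only for the positive assertion of part 3 when $N=3$ and $-2<q\le-1$. The earlier estimate of Gan and Wu [4, Theorem 1.3], namely $\mathrm{LS}(10/3,a)$ for $a>1/10$, already covers $q>-3/2$. None of the negative assertions uses Theorem 3.

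## 5 Special cases

Table 1 collects the thresholds.

| | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|
| Everywhere, any schedule | $q\ge0$ | $q\ge0$ | $q\ge0$ |
| Almost everywhere, sparse schedule | $q\ge-1$ | all $q$ | all $q$ |
| Almost everywhere, slow schedule | $q>-1/3$ | $q>-2$ | all $q$ |

*Table 1. Exact ranges of consistency. "All $q$" includes the uniform kernel.*

**Uniform smoothing.** As noted in [6], the smoothed Hessian is then a difference of gradients. With $u$ uniform on the unit sphere,
$$\mathcal H_tJ(\theta)=\frac N{2t}\,\mathsf E\big[(\nabla J(\theta+tu)-\nabla J(\theta-tu))\,u^T\big].$$
For $N\ge4$ this converges at almost every Taylor point, although $\nabla J$ need not be differentiable there. For $N=3$ it does so along $t_n=2^{-n}$, but it can diverge almost everywhere along $t_n=n^{-c}$. For $N=2$ it can diverge almost everywhere along any prescribed schedule.

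**Stein's spherical means.** These are defined by
$$\mathfrak M_t^\alpha f(x)=\frac1{\Gamma(\alpha)}\int_{|y|<1}(1-|y|^2)^{\alpha-1}f(x-ty)\,dy$$
and analytic continuation in $\alpha$. Differentiating the kernel gives
$$t^2\mathcal L_t=c_s\Gamma(s+1)\big(4\,\mathfrak M_t^{s-1}-2(N+2s-2)\,\mathfrak M_t^{s}\big).$$
The operator $\mathfrak M_t^s$ is bounded on $L^\infty$ for $s\ge0$. Hence, for $N=2,3$ and $-1\le\alpha\le-(N-1)^2/(2N)$, Proposition 8 shows that $\sup_{1/2\le t\le3}|\mathfrak M_t^\alpha f|$ is not even bounded in measure on $\Omega$ over smooth $f$ with $|f|\le1$ supported in a fixed small ball. This is stronger than the failure of every $L^p$ bound, and it includes the critical order.

## 6 Conclusions

The value $q=0$ met in [6] is the true threshold for recovering a Hessian at a prescribed Taylor point. Once null sets are ignored, the curvature of the boundary of the kernel's support lowers the threshold, and from dimension four onwards it removes it.

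The results concern the smoothed Hessian at a fixed parameter. They make no claim about sampling variance or about the iterates of a Newton recursion. We have also not classified the schedules that are neither sparse nor slow, for which a question remains only when $N=2,3$.

## Appendix A. Details of the convergence analysis

The positive results use established methods. The proof of Lemma 2 follows the splitting in [3], and that of Lemma 4 follows [12, 10]. The random translations in Lemma 5 are a device from [19].

Proposition 8 has three steps. We first pack thin spherical plates, each focusing on its own box, into a cube (Lemma 10). A single plate is a wave packet example of the usual kind, as in [16, 10]. We then find room for many such cubes (Lemma 11). At $s=s_N$ one packing gives only a constant gain, so the last step accumulates these gains by a variational argument.

### Proof of Proposition 1

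Let $R(y)$ be the remainder in Definition 1.

*Case 1.* Since $J$ is bounded, $|R(y)|\le C|y|^2$ for all $y$. Integration by parts shows that the Taylor polynomial contributes exactly $D^2J(\theta)$ to (1). There are no terms at infinity: for $q>1$ this follows from $|\eta|^k|\nabla^kG_q|\le CG_q$, $k=1,2$. The remaining term $\beta^{-2}\int R(-\beta\eta)\,\nabla^2G_q(d\eta)$ tends to zero by dominated convergence.

*Case 2.* Put $u_t(y)=t^{-2}R(ty)$. Then $u_t\to0$ uniformly on $B_2$, and $\mathcal H_tJ(\theta)-D^2J(\theta)=\mathcal H_1u_t(0)$. For some $c'\ge0$ and all small $t$, the function $u_t+c'|\cdot|^2$ is convex on $B_2$. Therefore, for $|y|\le1$ and $0<r<1$,
$$|\nabla u_t(y)|\le\frac2r\sup_{B_2}|u_t|+c'r.$$
Let $t\to0$, then $r\to0$, and apply (2).

*Failure for $q<0$.* The distribution $\Delta K$ is not a finite measure on $\Sigma=\{\frac12<|y|<2\}$. For $0<s<1$, this is because $|\Delta K|$ is comparable to $(1-|y|)^{s-2}$ just inside the unit sphere. For $s=0$, it is because $\int_{B_1}\Delta f$ is the integral of the normal derivative of $f$ over that sphere.

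So there are $f_j\in C_c^\infty(\Sigma)$ with $|f_j|\le1/j$ and $\mathcal L_1f_j(0)\ge j$. Among the radii $t_n=\beta_n\sqrt{N+2s}$, choose $h_j$ with $h_{j+1}\le h_j/4$ and $h_j\|\nabla f_j\|_\infty\le2^{-j}$. Put
$$J(y)=\sum_jh_j^2f_j(y/h_j).$$
The terms have disjoint supports, $J$ satisfies Assumption 1, and $J(y)=o(|y|^2)$.

In $\mathcal L_{h_j}J(0)$, the $j$th term contributes at least $j$ and the earlier terms contribute nothing. The sum of the later terms is bounded by $h_j^2$ and supported in $B_{h_j/2}$, where $|\Delta K_{h_j}|\le Ch_j^{-N-2}$. It therefore contributes $O(1)$, and $\mathcal L_{h_j}J(0)\to\infty$. ∎

### Proof of Lemma 2

By the theorems of Egorov and Lusin, it suffices to work on a compact set $F$ of Taylor points on which $D^2J$ is continuous and the expansion holds uniformly. Let $P_x$ be the Taylor polynomial at $x\in F$.

If $x,x'\in F$ and $r=|x-x'|$, then $P_x-P_{x'}=o(r^2)$ on $B(x,r)$, uniformly. Equivalence of norms on quadratic polynomials gives
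$$\nabla^k(P_x-P_{x'})(x)=o(r^{2-k}),\qquad k=0,1,2.$$
Under these conditions, Whitney's extension theorem [21] provides $g\in C^2(\mathbb R^N)$ with Taylor polynomial $P_x$ at every $x\in F$. On $F$ we have $\mathcal H_tg\to\nabla^2g=D^2J$.

Put $b=J-g$ and $d(y)=\operatorname{dist}(y,F)$. Then $|b|\le Cd^2$ where $d\le1$. For $j\ge2$, take a smooth $\chi_j$ with values in $[0,1]$, equal to one where $d\le3\cdot2^{-j}$ and zero where $d\ge4\cdot2^{-j}$. By (2), $\mathcal H_tb=\mathcal H_t(\chi_jb)$ on $F$ for $t\le2^{1-j}$. Hence (5) gives
$$\sum_{j\ge2}\int_F\ \sup_{t\in\mathcal T\cap[2^{-j},2^{1-j}]}|\mathcal H_tb|^p
\le C\int_{0<d\le1}\ \sum_{j:\,2^jd\le4}(2^jd)^{2p}
\le C\,|\{d\le1\}|<\infty.$$
So the suprema tend to zero almost everywhere on $F$. ∎

### Proof of Lemma 4

By (2) and mollification, we may take $f\in C_c^\infty$. The multiplier of $\mathcal H_t$ is $-\xi\xi^T\widehat K(t\xi)$. If $\kappa\ge0$, it is $O(t^{-2})$ by (3), which proves part 1.

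For part 2, separate the frequencies $|\xi|\le2$ by a smooth cutoff and use (3) on the rest. The low-frequency part and the term containing $R$ have multipliers whose derivatives of every order are integrable, uniformly for $t\in[1,2]$. Their kernels are thus bounded by $C(1+|x|)^{-N-1}$, and the required estimate holds for them.

Decompose each remaining term dyadically. Up to a bounded factor depending on $t$, the piece at frequency $\lambda$ is $u=e^{\pm it\sqrt{-\Delta}}g_\lambda$, with $\|g_\lambda\|_p\le C\lambda^{-\kappa}\|f\|_p$. By conjugation, $\mathrm{LS}(p,a)$ applies to both signs. In $L^p(\mathbb R^N\times[1,2])$ it gives
$$\|u\|\le C\lambda^{a-\kappa}\|f\|_p,\qquad\|\partial_tu\|\le C\lambda^{1+a-\kappa}\|f\|_p.$$
Since
$$\sup_{1\le t\le2}|u|^p\le\int_1^2|u|^p\,dt+p\int_1^2|u|^{p-1}|\partial_tu|\,dt,$$
Hölder's inequality yields $\|\sup_t|u|\|_p\le C\lambda^{a+1/p-\kappa}\|f\|_p$. This is summable over dyadic $\lambda$. ∎

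### Proof of Lemma 5

*Building blocks.* Let $I$ be $\{1\}$ or $[\frac12,3]$, as appropriate. For $k\ge1$, apply $\mathrm D(I)$ with $A=2^k$ to obtain $\delta_k$, take $\Lambda=k^2/\delta_k^2$, and multiply the resulting function by $\delta_k^2/k$. This gives $f_k\in C_c^\infty(B_{\delta_k})$ with
$$|f_k|\le\delta_k^2/k,\qquad Z_k:=\{\max_{t\in I}|\mathcal L_tf_k|\ge k\}\subset B_4,\qquad|Z_k|\ge2^k\delta_k^N.$$
Let $F_k$ be the $10\mathbb Z^N$-periodic extension of $f_k$. On $B_4$ we have $\mathcal L_tF_k=\mathcal L_tf_k$ for $t\le4$.

Put $p_k=10^{-N}|Z_k|\le1$. Let $k(1),k(2),\dots$ be the nondecreasing sequence in which each $k$ occurs $\lceil1/p_k\rceil$ times. With $\zeta_j$ independent and uniform on $[0,10)^N$, define
$$J_j(y)=h_j^2F_{k(j)}(y/h_j-\zeta_j),\qquad r_j=\delta_{k(j)}h_j,\qquad J=\sum_jJ_j.$$

*Choice of scales.* Start with $h_0=r_0=1$. Choose each $h_j$ among the terms of the schedule, so small that:

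- (a) $h_j\le r_{j-1}/8$;
- (b) $\|\nabla J_j\|_\infty\le2^{-j}h_{j-1}$ and $|\nabla J_j(x)-\nabla J_j(y)|\le2^{-j}\omega(|x-y|)$;
- (c) for every $x\in Z_{k(j)}$, some $n$ satisfies $t_n/h_j\in[\frac14,4]$ and $|\mathcal L_{t_n/h_j}f_{k(j)}(x)|\ge k(j)/2$.

Condition (b) is achievable because, with $C_j$ independent of $h_j$ and $\zeta_j$, we have $\|\nabla J_j\|_\infty\le C_jh_j$ and
$$|\nabla J_j(x)-\nabla J_j(y)|\le C_j\min(h_j,|x-y|)\le C_j\frac{h_j}{\omega(h_j)}\,\omega(|x-y|).$$
Condition (c) is immediate when $I=\{1\}$. For a slow schedule, the numbers $t_n/h$ become dense in $[\frac14,4]$ as $h\to0$, so (c) follows from uniform continuity. By (a) and (b), $J$ has the stated regularity.

*Choice of translations.* Fix $\theta$ and consider the events
$$E_j=\{\theta/h_j-\zeta_j\in Z_{k(j)}+10\mathbb Z^N\},\qquad E_j'=\{\theta/h_j-\zeta_j\in B_{2\delta_{k(j)}}+10\mathbb Z^N\}.$$
The $E_j$ are independent, and their probabilities $p_{k(j)}$ have infinite sum. The probability of $E_j'$ is at most $C2^{-k(j)}p_{k(j)}$, which is summable. By the Borel–Cantelli lemmas and Fubini's theorem, we can fix $(\zeta_j)$ so that, for almost every $\theta$, $E_j$ occurs infinitely often and $E_j'$ does not occur for $j\ge j_0(\theta)$. Fix such a $\theta$.

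*The point $\theta$ is a Taylor point.* For $j\ge j_0$, the function $J_j$ vanishes on $B(\theta,r_j)$ and $|J_j|\le r_j^2/k(j)$. The $r_j$ decrease geometrically, so
$$\sum_{j\ge j_0}|J_j(\theta+y)|\le\sum_{j:\,r_j\le|y|}\frac{r_j^2}{k(j)}=o(|y|^2).$$
The finitely many other terms are smooth.

*Divergence at $\theta$.* Let $j\ge j_0$ be such that $E_j$ occurs. By (c), there is $t=t_n\in[h_j/4,4h_j]$ with $|\mathcal L_tJ_j(\theta)|\ge k(j)/2$. The other terms $J_i$ contribute as follows.

- Those with $i<j_0$ contribute at most $\sum_{i<j_0}\|\Delta J_i\|_\infty$.
- Those with $j_0\le i<j$ contribute nothing, since $t<r_i$.
- Those with $i>j$ contribute $O(1)$, by (2) and (b).

As $k(j)\to\infty$, the claim follows. ∎

### Proof of Lemma 6

Given $A$, choose an integer $M$ with $M|B_{1/2}|\ge A$. Choose unit vectors $v_1,\dots,v_M$ and $\delta\le\frac14$ so that the $2M$ balls $B(\pm v_k,\delta)$ are disjoint. Let $\chi\in C_c^\infty(B_\delta)$ take values in $[0,1]$ and equal one on $B_{\delta/2}$.

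By (3), the multiplier of $\mathcal L_1$ is $c|\xi|^{-\kappa}(\cos(|\xi|-\varphi)+O(1/|\xi|))$ with $c\ne0$. Let $\lambda\to\infty$ in $\varphi+2\pi\mathbb Z$. For a unit vector $v$ we have $|\lambda v+\xi|-\lambda\to v\cdot\xi$. Dominated convergence in the Fourier integral gives, uniformly in $x$,
$$\lambda^{\kappa}e^{-i\lambda v\cdot x}\,\mathcal L_1\big(\chi(y)e^{i\lambda v\cdot y}\big)(x)\to\frac c2\big(\chi(x+v)+\chi(x-v)\big).$$
Thus $f(y)=M^{-1}\chi(y)\sum_ke^{i\lambda v_k\cdot y}$ satisfies $|f|\le1$, and for large $\lambda$ it satisfies $|\mathcal L_1f|\ge2\Lambda$ on all the balls $B(\pm v_k,\delta/2)$. Either its real or its imaginary part has $|\mathcal L_1\cdot|\ge\Lambda$ on at least half of their union. That set has measure at least $A\delta^N$. ∎

### Two auxiliary lemmas

Assume now that $N\in\{2,3\}$ and $0\le s\le s_N$. An *aligned pair* $(X,v)$ consists of a vector $v$ with $|v|\in[\frac12,3]$ and a closed cube $X$ with an edge parallel to $v$. The side $\ell\le1/16$ of the cube is required to be a power of $\frac12$. We associate with the pair the interval $I(X,v)=[\,|v|-2\ell,\ |v|+2\ell\,]$.

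**Lemma 10.** *There is $c_0>0$, depending only on $N$ and $s$, with the following property. Let $(X,v)$ be an aligned pair, let $Y=X-v$, and let $m$ be a sufficiently large power of $4$. Then there are finitely many real $\phi_k\in C_c^\infty(\operatorname{int}Y)$ with $|\phi_k|\le1$ and disjoint supports, and disjoint boxes $T_k\subset X$ of total measure $|X|/2$, such that:*

1. *for each $x\in T_k$ there are $t^+,t^-\in I(X,v)$ with $\pm\mathcal L_{t^\pm}\phi_k(x)\ge c_0$;*
2. *$\sum_k|\int\phi_kF|\le m^{-N}|X|\sup_Y|\nabla F|$ for every $F$ that is $C^1$ near $Y$.*

*Proof.* **Profiles.** Fix an odd $\psi\in C_c^\infty(-\frac14,\frac14)$ with $|\psi|\le1$, nonnegative on $(0,\infty)$ and not identically zero. The function
$$\Theta(u)=\int\psi(z)(z-u)_+^s\,dz$$
is smooth, with $\Theta''(u)=\int\psi''(z)(z-u)_+^s\,dz$. It is positive at $0$. It tends to zero at $\pm\infty$, because $\int\psi=0$ and $s<1$. So it is neither convex nor concave, and there are $u^\pm\in\mathbb R$ and $c_1,r_1>0$ with
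$$\pm\Theta''(u)\ge c_1\quad\text{for }|u-u^\pm|\le r_1.\tag{6}$$
Fix also a nonzero $\chi\in C_c^\infty((-\frac12,\frac12)^{N-1})$ with values in $[0,1]$.

**Boxes.** The operator $\mathcal L_t$ commutes with rigid motions, so assume $Y=[0,\ell]^N$ and $v=\tau e_N$ with $\tau=|v|$. Write $y=(y',y_N)$. For a small power $\sigma$ of $\frac12$, to be fixed below, put
$$\epsilon=m^{-N},\qquad w=\sigma m^{-(N-1)/2},\qquad\text{so that}\quad w^2/m=\sigma^2\epsilon.$$
Divide $[0,\ell]^{N-1}$ into cubes of side $w$. We treat the vertical column over each of these separately, translating $y'$ so that its base is $[-w/2,w/2]^{N-1}$.

Cut the part of $X$ in the column into open boxes with horizontal sides $w/m$ and height $1/m$. There are $n_0=\ell/\epsilon$ of them. Number them $T_1,\dots,T_{n_0}$ along a snake path through the grid, so that consecutive boxes share a face. Let $x_k$ be the centre of $T_k$.

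**Spheres.** Let $x$ lie in this part of $X$, let $h\in[0,\ell]$, and put $D=x_N-h\in[\tau-\ell,\tau+\ell]$. The sphere about $x$ through $(0,h)$ has radius $(D^2+|x'|^2)^{1/2}$. Over the base, its lower half is the graph of
$$\Gamma(y';x,h)=h+P(y';x',D),\qquad P=D-\sqrt{D^2+2x'\cdot y'-|y'|^2}.$$
For small $w$,
$$|P|+|\partial_DP|\le Cw^2,\qquad|\nabla_{x'}P|+|\nabla_{y'}P|\le Cw,\qquad|\nabla^2_{y'}P|\le C.\tag{7}$$
Consequently, if $|x'-\tilde x'|\le Nw/m$, $|x_N-\tilde x_N|\le1/m$ and $|h-\tilde h|\le1/m$, then
$$\big|\Gamma(y';x,h)-\Gamma(y';\tilde x,\tilde h)-(h-\tilde h)\big|\le C_1w^2/m=C_1\sigma^2\epsilon,\tag{8}$$
where $C_1$ depends only on $N$. Fix $\sigma$ so that $C_1\sigma^2\le\min(r_1,\frac12)$.

**Plates.** Keep only the indices $n_0/4<k\le3n_0/4$, and put
$$\Gamma_k=\Gamma(\cdot\,;x_k,k\epsilon),\qquad\phi_k(y)=\chi(y'/w)\,\psi\Big(\frac{y_N-\Gamma_k(y')}{\epsilon}\Big).$$
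By (8), $\Gamma_{k+1}-\Gamma_k\ge\epsilon/2$, so the supports are disjoint. By (7), they lie in $\operatorname{int}Y$ for large $m$.

Each $\phi_k$ has zero integral on vertical lines, so $|\int\phi_kF|\le\epsilon^2w^{N-1}\sup_Y|\nabla F|$. Over all columns there are $|X|/(2\epsilon w^{N-1})$ plates. This proves assertion 2.

**Focusing.** Let $x\in T_k$ and $h=(k+u^\pm)\epsilon$. Let $t=t^\pm$ be the radius of the corresponding sphere and $\Gamma=\Gamma(\cdot\,;x,h)$. For large $m$ we have $t\in I(X,v)$, and (8) gives
$$\Gamma(y')=\Gamma_k(y')+\epsilon\big(u^\pm+e(y')\big),\qquad|e(y')|\le r_1.$$
On the support of $\phi_k$, write $y_N=\Gamma_k(y')+\epsilon z$. As $m\to\infty$, uniformly in $k$, $x$ and $y$,
$$t^2-|x-y|^2=(y_N-\Gamma)(2x_N-y_N-\Gamma)=\epsilon\,\big(z-u^\pm-e(y')\big)\,(2t+o(1)).$$
By (7) and $\epsilon/w\to0$, we also have
$$\Delta\phi_k(y)=\epsilon^{-2}\big(\chi(y'/w)\,\psi''(z)+o(1)\big).$$
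Inserting these into $\mathcal L_t\phi_k(x)=\int\Delta\phi_k(y)K_t(x-y)\,dy$ gives
$$\mathcal L_t\phi_k(x)=c_s2^st^{-N-s}\,\epsilon^{s-1}w^{N-1}\Big(\int\chi(\zeta)\,\Theta''\big(u^\pm+e(w\zeta)\big)\,d\zeta+o(1)\Big).$$
Finally,
$$\epsilon^{s-1}w^{N-1}=\sigma^{N-1}m^{N(s_N-s)}\ge\sigma^{N-1}.$$
Together with (6) and $t\le4$, this proves assertion 1. ∎

**Lemma 11.** *For each $\delta\in(0,\frac14]$ there is $c_2>0$ with the following property. Suppose that*

- *$Z\subset\Omega$ is open and $|Z|\ge|\Omega|/2$;*
- *$U\subset B_\delta$ is open and $|B_\delta\setminus U|\le c_2$;*
- *$\mathcal O\subset\{(x,t):x\in\Omega,\ |t-|x||<\delta/2\}$ is open and has a nonempty section at each $x\in Z$.*

*Then there are finitely many aligned pairs $(X_i,v_i)$ with*
$$X_i\subset Z,\qquad X_i-v_i\subset U,\qquad X_i\times I(X_i,v_i)\subset\mathcal O,\qquad\sum_i|X_i|\ge c_2.$$
*The cubes $X_i$ have disjoint interiors, and so do the cubes $X_i-v_i$.*

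*Proof.* Call a sphere *admissible* if its centre $x$ lies in $\Omega$ and its radius differs from $|x|$ by less than $\delta/2$. Such a sphere has at least a fixed fraction of its area, depending on $\delta$, inside $B_\delta$.

Theorem 7 extends to indicators of open sets by monotone convergence. Applying it to open supersets of a measurable set $E$, we obtain $c_2\in(0,|\Omega|/8]$ such that:

> (∗) If every point of some set of measure at least $|\Omega|/4$ is the centre of an admissible sphere whose intersection with $B_\delta$ lies in $E$, then $|E|\ge3c_2$.

Let $(v_n)$ be dense in $\mathbb R^N$. Define Borel sets successively by
$$A_n=\Big\{x\in Z\setminus\bigcup_{k<n}A_k:\ (x,|v_n|)\in\mathcal O,\ \ x-v_n\in U\setminus\bigcup_{k<n}(A_k-v_k)\Big\}.$$
The $A_n$ are disjoint, and so are the $A_n-v_n$. Put
$$V=\sum_n|A_n|,\qquad Z^*=Z\setminus\bigcup_nA_n,\qquad U^*=U\setminus\bigcup_n(A_n-v_n).$$

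Let $x$ be a density point of $Z^*$ and $y$ a density point of $U^*$. We claim that $(x,|x-y|)\notin\mathcal O$. Otherwise, choose $r$ so small that $Z^*$ and $U^*$ fill more than three quarters of $B(x,r)$ and $B(y,r)$ respectively, and that $B(x,r)\times\{|v|\}\subset\mathcal O$ for $v$ near $x-y$. For $v_n$ close enough to $x-y$, the set $Z^*\cap(U^*+v_n)$ meets $B(x,r)$. A point of this intersection satisfies every condition defining $A_n$, which contradicts its membership in $Z^*$.

Let $E$ be the set of points of $B_\delta$ that are not density points of $U^*$, so that $|E|\le c_2+V$. By the claim, almost every $x\in Z^*$ is the centre of an admissible sphere that meets $B_\delta$ only within $E$. If $|Z^*|\ge|\Omega|/4$, then (∗) gives $V\ge2c_2$. If not, then $V>|\Omega|/4\ge2c_2$.

Choose finitely many nonempty compact sets $A_n'\subset A_n$ of total measure at least $c_2$. For each, take the cubes that meet it in a fine grid aligned with $v_n$. The sets $A_n'$ are at positive distance from one another, as are the sets $A_n'-v_n$. Since $Z$, $U$ and $\mathcal O$ are open, all the requirements hold once the grids are fine enough. ∎

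### Proof of Proposition 8

We nearly maximize a penalized functional. Plates of amplitude $\alpha$ will raise its main term by order $\alpha$ and its penalty by only order $\alpha^2$.

**The functional.** Let $\mathcal F$ be the set of real $f\in C_c^\infty(B_\delta)$ with $|f|\le1$. For $f\in\mathcal F$, the function
$$\mathcal Mf(x)=\sup_{|t-|x||<\delta/2}\mathcal L_tf(x)$$
is continuous on $\Omega$. With $c_0$ and $c_2$ from Lemmas 10 and 11, put
$$\mu=\frac{4\big((\Lambda+1)|\Omega|+1\big)}{c_2},\qquad\Phi(f)=\int_\Omega\min(\mathcal Mf,\Lambda+1)-\mu\int f^2.$$
Then $\Phi(0)=0$ and $\Phi\le(\Lambda+1)|\Omega|$.

Choose $\alpha\in(0,\frac12]$ with $\alpha c_0\le1$, so small that
$$d:=\tfrac14\alpha c_0c_2-\mu\alpha^2|B_\delta|>0.$$
Next choose $\gamma\in(0,1)$ with $\gamma(2|\Omega|+2)<d$. Finally choose $f\in\mathcal F$ with
$$\Phi(f)>\sup_{\mathcal F}\Phi-\gamma.\tag{9}$$
It suffices to show that $Z=\{x\in\Omega:\mathcal Mf(x)<\Lambda\}$ has measure less than $|\Omega|/2$. Suppose it does not.

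**The perturbation.** Since $\Phi(f)>-1$, we have $\int f^2\le c_2/4$. So $U=\{y\in B_\delta:|f(y)|<\frac12\}$ satisfies $|B_\delta\setminus U|\le c_2$. Apply Lemma 11 to $Z$, $U$ and
$$\mathcal O=\{(x,t):x\in\Omega,\ |t-|x||<\delta/2,\ \mathcal L_tf(x)>\mathcal Mf(x)-\gamma\}.$$
Then apply Lemma 10 to each resulting pair, with a common large $m$. This gives plates $\phi_k$ with disjoint supports in $U$, and disjoint boxes $T_k\subset Z$ of total measure at least $c_2/2$.

Let $g=\sum_k\varepsilon_k\phi_k$ with independent uniform signs $\varepsilon_k$. For $x\in T_k\subset X_i$, condition on $\varepsilon_k$ and take $t=t^{\varepsilon_k}$ from Lemma 10. The $k$th term of $\mathcal L_tg(x)$ is at least $c_0$, and the sum of the others is symmetrically distributed. So, with probability at least $\frac12$,
$$\max_{t\in I(X_i,v_i)}\mathcal L_tg(x)\ge c_0.$$
By Fubini's theorem, we can fix the signs so that this holds on a set $W\subset Z$ with $|W|\ge c_2/4$.

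Put $\tilde f=f+\alpha g$. It belongs to $\mathcal F$, because $g$ is supported in $U$ and $|g|\le1$. By the definition of $\mathcal O$,
$$\mathcal M\tilde f\ge\mathcal Mf-\gamma+\alpha c_0\quad\text{on }W.\tag{10}$$

**Little is lost elsewhere.** By uniform continuity of $\mathcal L_tf(x)$, there is $r>0$ such that the section of $\mathcal O$ at each $x\in\Omega$ contains an interval $(t_x-r,t_x+r)$. Fix a smooth probability density $\vartheta$ supported in $(-r,r)$. Substituting $t=|z|u$, we have
$$\bar K_x(z):=\int\vartheta(t-t_x)K_t(z)\,dt=c_s|z|^{1-N}\int_1^\infty\vartheta(|z|u-t_x)\,u^{-N}(1-u^{-2})^s\,du.$$
Thus $\bar K_x$ is smooth on $\frac34\le|z|\le\frac94$, with derivative bounds independent of $x$ and $m$. By assertion 2 of Lemma 10,
$$\int\vartheta(t-t_x)\,\mathcal L_tg(x)\,dt=\int g(y)\,(\Delta\bar K_x)(x-y)\,dy=O(m^{-N}),$$
uniformly in $x$ and in the signs. For large $m$, every section of $\mathcal O$ therefore contains a radius $t$ with $\mathcal L_tg(x)\ge-\gamma$. Hence
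$$\mathcal M\tilde f\ge\mathcal Mf-2\gamma\quad\text{on }\Omega.\tag{11}$$

**Conclusion.** The same assertion gives $\int fg=O(m^{-N})$. So, for large $m$,
$$\mu\int\tilde f^2\le\mu\int f^2+\mu\alpha^2|B_\delta|+\gamma.$$
On $W$ we have $\mathcal Mf<\Lambda$, and $\alpha c_0\le1$, so truncation at $\Lambda+1$ does not reduce the gain in (10). Combining these bounds with (11),
$$\Phi(\tilde f)\ge\Phi(f)+d-\gamma(2|\Omega|+1)>\Phi(f)+\gamma.$$
This contradicts (9).

Property $\mathrm D([\frac12,3])$ follows by taking $\delta$ with $A\delta^N\le|\Omega|/2$. ∎

### Proof of Theorem 9

Proposition 1 gives part 1 and all the assertions for $q\ge0$. Let $q<0$, so that $q=1-1/s$. The radii $t_n=\beta_n\sqrt{N+2s}$ are sparse or slow exactly when $(\beta_n)$ is.

*Part 2.* The condition $\kappa\ge0$ means that $N\ge3$, or that $N=2$ and $q\ge-1$. In that case, Lemma 4(1) and sparseness give (5) with $p=2$, and Lemma 2 gives consistency. If $\kappa<0$, Lemmas 6 and 5 give the counterexample.

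*Part 3.* By Theorem 3, the hypothesis of Lemma 4(2) holds in each of these cases:

- $N=2$ and $\kappa=s-\frac12>\frac14$, that is, $q>-\frac13$;
- $N=3$ and $\kappa=s>\frac13$, that is, $q>-2$;
- $N=4$, since $\kappa\ge\frac12>\frac1{13}+\frac5{13}$;
- $N\ge5$, since $\kappa\ge1>\frac12$.

Scaling then gives (5) with $\mathcal T=(0,1]$, and Lemma 2 applies. The remaining cases are exactly $N\in\{2,3\}$ with $0\le s\le s_N$. There, Proposition 8 and Lemma 5 give the counterexample. ∎
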